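# Optimal Estimation of the Spectrum of a Quantum State from Adaptive Single-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many copies of a $d$-dimensional quantum state are needed to learn its eigenvalues when the copies are measured one at a time. For every small enough constant accuracy $\varepsilon$ in total variation, and down to $\varepsilon=(\log d)^{-0.99}$, the answer is of order $d^3/(\varepsilon^4\log^4 d\,\log\log d)$. This disproves the conjecture of Bakshi, Singh and Tan that $d^3/(\varepsilon\log d)^4$ copies are necessary.

The estimator measures the state on a decreasing sequence of data-dependent random subspaces and inverts the resulting chain of Stieltjes transform relations. The matching lower bound holds against all adaptive strategies and rests on a norm inequality for Gaussian matrix martingales.

## I. Introduction

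Learning the spectrum of an unknown state is a basic problem of quantum learning theory [1], [2]. It is the noncommutative version of learning a distribution up to relabeling, and it governs the estimation of entropy and entanglement. With joint measurements of all copies, the problem was recently settled [3]–[6]: the copy complexity is of order $d^2/((\varepsilon\log d)^2+(\varepsilon\log d)^4)$.

A learner without quantum memory must instead measure each copy separately, possibly choosing each measurement from earlier outcomes. Full tomography then costs $\Theta(d^3/\varepsilon^2)$ copies, with or without adaptivity [7]. Pelecanos, Tan, Tang and Wright [8] showed that the spectrum is cheaper. Bakshi, Singh and Tan [6, Theorem 1.3] improved the upper bound to
$$O\!\left(\frac{d^3}{(\varepsilon\log d)^2+(\varepsilon\log d)^4}\right)\tag{1}$$
and conjectured that it is optimal among all adaptive single-copy algorithms [6, Remark 1.4]. The lower bounds of [4], [5] are at most quadratic in $d$.

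Our main contribution is to show that, at constant accuracy, (1) can be improved by a factor $\log\log d$ and by no more.

The estimator uses the uniform measurement analyzed in [9], with a schedule reminiscent of successive halving for bandits [10]. Each round combines Pastur's equation [11] with the deterministic equivalent of a Gaussian projection [12]; we prove the versions needed. Recovering population spectra from such relations by a change of variable follows Mestre [13], and two relations are composed by successive conditioning in [14]. The lower bound uses moment matching [15], as do [4], [5]. It controls adaptivity by Gaussian interpolation and integration by parts, tools applied to decision trees in [16].

Section II sets up the model. Section III states and proves both bounds, and Section IV applies them to distance estimation.

## II. Model and Main Objective

Let $\rho\succeq0$ be an unknown $d\times d$ matrix of unit trace. Every measurement of one copy can be refined into a rank-one measurement. The latter is given by a probability measure $\pi$ on unit vectors with $\int\psi\psi^*\pi(d\psi)=I/d$, and its outcome has law $d\,(\psi^*\rho\psi)\,\pi(d\psi)$. An *adaptive protocol* chooses $\pi$ for each copy from the earlier outcomes and internal randomness.

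Our objective is to evaluate $n^*(d,\varepsilon)$. This is the least number of copies with which some adaptive protocol returns the sorted spectrum of every $\rho$ within total variation $\varepsilon$, with probability at least $2/3$.

Throughout, $d$ exceeds an absolute constant, and $c,C$ are positive absolute constants. We write $\tilde O(x)$ for a quantity bounded by $x(\log d)^C$, and $\langle A,B\rangle=\operatorname{tr}AB$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The symbol $\tau$ is the trace divided by the dimension of the space on which a matrix acts.

For $A\succeq0$ and $x>0$, the Stieltjes transform $g_A(x)=\tau(x+A)^{-1}$ satisfies, by Jensen's inequality,
$$0\le 1/g_A(x)-x\le\tau A.\tag{2}$$
For a vector $a$, we set $g_a=g_{\operatorname{diag}(a)}$.

We also use the standard fact that, for fixed $t>0$, the singular values of a $p\times q$ standard Gaussian matrix with $q\le p$ lie within $\sqrt q+t\sqrt p$ of $\sqrt p$, except with probability exponentially small in $p$.

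## III. Main Results

### A. An improved estimator

**Theorem 1.** *For $C/\log d\le\varepsilon\le1$,*
$$n^*(d,\varepsilon)\le\frac{C\,d^3}{(\varepsilon\log d)^4\,\log(\varepsilon\log d)}.$$
*The protocol succeeds with probability $1-o(1)$.*

The accuracy depends on how close to zero $g_{d\rho}(x)$ can be evaluated. Uniform measurements of $n$ copies reach $x\asymp\sqrt{d^3/n}$. With $L$ adaptive rounds we will reach $x\asymp\sqrt{d^3/(nL)}$.

By padding with zeros, assume $d$ is a power of two. For an integer $L\ge5$ and a large constant $C_0$, set
$$m_\ell=2^{-\ell}d,\qquad s_\ell=100\cdot2^{L-\ell},\qquad n_0=\lceil C_0d^3/s_0^2\rceil,\qquad z=3s_0/L.$$
We will have $z\le\log^2d$. Hence $L=O(\log\log d)$, $s_0\le\log^3d$, and $m_\ell\ge d/\log^3d$ for $\ell\le L$.

**Algorithm 1.** Start from $S_0=\mathbb C^d$. Abort if any step is undefined.

1. For $\ell=0,\dots,L$, measure $n_0$ fresh copies. The measurement consists of the projector on $S_\ell^\perp$ and the elements $m_\ell\psi\psi^*d\psi$, with $d\psi$ uniform on the unit sphere of $S_\ell$. The first outcome scores $0$. An outcome $\psi$, called a *detection*, scores the operator $d((m_\ell+1)\psi\psi^*-I)$ on $S_\ell$. Let $Y_\ell$ be the average score. Let $S_{\ell+1}\subset S_\ell$ be the span of $m_\ell/2$ independent complex Gaussian vectors with covariance $(s_\ell+Y_\ell)^{-1}$.

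2. Put $\hat\gamma_\ell^2=dm_\ell^2\,\tau Y_\ell/n_0$, and let $\beta_\ell(h)$ be the smaller root of $\hat\gamma_\ell^2\beta^2-(s_\ell+h)\beta+\frac12=0$. For each $\ell$ and each $u\in[s_\ell,5s_\ell]$ (each $u\ge s_0$ when $\ell=0$), compute
$$\mu_\ell=\tau(u+Y_\ell)^{-1},\qquad \hat h=\frac1{\mu_\ell}-u+\hat\gamma_\ell^2\mu_\ell,\qquad \mu_j=\frac{\mu_{j+1}}2+\beta_j(\hat h)\quad(j<\ell).$$
Set $x_j=1/\mu_j-\hat h$ and record the pair $(x_0,\mu_0)$.

3. Return $a/d$, where $a\in\mathbb R_+^d$ is any sorted vector of mean one, zero on padded coordinates, such that $|g_a(x_0)-\mu_0|\le d^{-1/20}$ for all recorded pairs and $|a_i-\lambda_i(Y_0)|\le s_0/10$ for all $i$.

Let $A_\ell$ be the compression of $d\rho$ to $S_\ell$. The next two lemmas concern one round, conditionally on the past, and assume $\tau A_\ell\le2$. We drop the index $\ell$ and write
$$A'=A_{\ell+1},\qquad N=Y-A,\qquad \gamma^2=dm^2\tau A/n_0,\qquad \delta=d^{-1/10}.$$
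For $C_0$ large, $\gamma\le s/20$.

**Lemma 1.** *With probability $1-O(d^{-1/4})$, we have $\|N\|\le s/10$, $\tau Y=\tau A+\tilde O(\delta)$, and the following. For all $\alpha\in[0,1]$ and $u\ge\max(1,\alpha s)$, the quantities*
$$G=(u+A+\alpha N)^{-1},\qquad g=\tau G,\qquad \omega=u-\alpha^2\gamma^2g$$
*satisfy $\omega\ge u/2$ and*
$$g=g_A(\omega)+\tilde O(\delta),\qquad \tau(AG)=1-\omega g+\tilde O(\delta).\tag{3}$$

*Proof.* A detection has probability $m\tau A/d$. Given a detection, $\psi$ has density $\psi^*A\psi/\tau A$, whose $L^2(d\psi)$ norm is at most $\sqrt2$. By Cauchy–Schwarz, for a unit vector $e$ and a matrix $B$, conditionally on detection,
$$\mathbb E(m|e^*\psi|^2)^k\le C^kk!,\qquad \mathbb E|\psi^*B\psi-\tau B|\le\|B\|\sqrt{2/m}.\tag{4}$$
Moreover $\mathbb E[\psi\psi^*1_{\rm det}]=(A+\operatorname{tr}A)/(d(m+1))$, so $\mathbb EY=A$.

The $k$-th absolute moment of $e^*(\text{score})e$ is at most $(2m/d)(Cd)^kk!$. Bernstein's inequality and a net of size $9^{2m}$ give $\|N\|\le Cm\sqrt{d/n_0}\le s/10$, except with probability $e^{-m}$. On this event $\|G\|\le1/(0.9u)$, whence $\omega\ge u/2$. The claim on $\tau Y$ follows from Chebyshev's inequality.

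Fix $\alpha,u$. To take expectations, add $i/d$ to $u$. All resolvents then have norm at most $d$, so the exceptional event is negligible. Outside it, $G$, $uG$ and $AG$ are bounded by a constant, and the added term changes them by $O(1/d)$.

Write $N=\sum_t\xi_t$ as a sum of $n_0$ independent centered terms, with $\|\xi_t\|_1=\tilde O(1/d)$. Resampling one term changes $\tau G$, $u\tau G$ and $\tau(AG)$ by $\tilde O(d^{-2})$. By the Efron–Stein inequality, their variances are $\tilde O(1/d)$.

For bounded deterministic $B$, up to errors $E$ with $\|E\|_1/m=\tilde O(d^{-1/2})$, expanding the scores and using (4) gives
$$n_0\,\mathbb E[\xi_tB\xi_t]\simeq\frac{d^2(m+1)^2}{n_0}\,\mathbb E[(\psi^*B\psi)\psi\psi^*1_{\rm det}]\simeq\gamma^2(\tau B)I.$$
Let $G_t$ be $G$ with $\xi_t$ removed, so that
$$G=G_t-\alpha G_t\xi_tG_t+\alpha^2G_t\xi_tG_t\xi_tG.$$
Insert this in $\sum_t\mathbb E\tau(D\xi_tG)$, for bounded deterministic $D$. The first term has mean zero, and the third contributes $\tilde O(1/d)$ in total. With $\bar g=\mathbb Eg$, the second term and the variance bound yield
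$$\mathbb E\tau(DNG)=-\alpha\gamma^2\bar g\,\mathbb E\tau(DG)+\tilde O(d^{-1/2}).$$
Put $\bar\omega=u-\alpha^2\gamma^2\bar g$. Since $(u+A+\alpha N)G=I$,
$$\tau D=\mathbb E\tau\big(D(\bar\omega+A)G\big)+\tilde O(d^{-1/2}).$$
The choices $D=(\bar\omega+A)^{-1}$ and $D=I$ prove (3) at the fixed pair, except with probability $\tilde O(d^{-1}\delta^{-2})$.

Both sides of (3) are $\tilde O(1)$-Lipschitz in $(\alpha,u)$. A union bound over $O(\delta^{-3})$ grid points therefore covers $u\le1/\delta$. For larger $u$, (3) follows directly from $\|G\|=O(\delta)$ and $1-ug=\tau(AG)+\alpha\tau(NG)$. ∎

The second lemma shows that a round preserves $1/g(x)-x$ and changes $g$ in a known way.

**Lemma 2.** *With probability $1-O(d^{-1/4})$, we have $\tau A'\le\tau A+1/\log d$ and the following. For each $x\in[1,\log^5d]$, with $h=1/g_{A'}(x)-x$, there is $\omega\ge1/2$ such that*
$$g_A(\omega)=\tfrac12g_{A'}(x)+\beta(h)+\tilde O(\delta),\qquad 1/g_A(\omega)-\omega=h+\tilde O(\delta).\tag{5}$$

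*Proof.* Condition on $Y$ satisfying Lemma 1, and fix $x$. Put $B=x+A$, $Q=s+Y$ and $T=B^{1/2}Q^{-1}B^{1/2}$. The eigenvalues $t_i$ of $T$ and their inverses are $\tilde O(1)$.

Let $V$ have as columns the Gaussian vectors spanning the new subspace, and let $P$ project on the range of $B^{1/2}V$. Then
$$g_{A'}(x)=\tfrac2m\operatorname{tr}V(V^*BV)^{-1}V^*=2\tau(B^{-1}P).$$
In an eigenbasis of $T$, the rows of $B^{1/2}V$ are $\sqrt{t_i}\,y_i^*$, with independent standard Gaussian $y_i\in\mathbb C^{m/2}$. Let $\Sigma=\sum_it_iy_iy_i^*$ and $\Sigma_i=\Sigma-t_iy_iy_i^*$. The Sherman–Morrison formula gives
$$P_{ii}=\frac{t_iq_i}{1+t_iq_i},\qquad q_i=y_i^*\Sigma_i^{-1}y_i.$$
With probability $1-O(d^{-5})$, all $\Sigma_i/m$ and their inverses have norm $\tilde O(1)$, and concentration of Gaussian quadratic forms gives $q_i=\operatorname{tr}\Sigma^{-1}+\tilde O(d^{-1/2})$ for all $i$. Since $\sum_iP_{ii}=m/2$, it follows that $q_i=q+\tilde O(d^{-1/2})$, where $q$ solves $\tau(qT(1+qT)^{-1})=\frac12$. Both $q$ and $1/q$ are $\tilde O(1)$.

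The law of $P$ is invariant under conjugation by diagonal unitaries. Its off-diagonal entries are thus centered and uncorrelated, and their contribution to $\tau(B^{-1}P)$ has variance at most $1/m$.

Set $\alpha=1/(1+q)$ and $G=((1-\alpha)B+\alpha Q)^{-1}$. Then $qT(1+qT)^{-1}=(1-\alpha)B^{1/2}GB^{1/2}$. This $G$ is the resolvent of Lemma 1 at $u=\alpha s+(1-\alpha)x$. The preceding estimates, the equation for $q$, and (3) give
$$g_{A'}(x)=2(1-\alpha)g+\tilde O(\delta),\qquad (1-\alpha)\big(1-(\omega-x)g\big)=\tfrac12+\tilde O(\delta).\tag{6}$$
Here $1/g$ and $1/(1-\alpha)$ are $\tilde O(1)$. Dividing the two relations gives $h=1/g-\omega+\tilde O(\delta)$, which by (3) is the second part of (5).

Next, multiply the identity
$$\omega+h=\alpha(s+h)+(1-\alpha)(x+h)-\alpha^2\gamma^2g$$
by $g$. Since $x+h=1/g_{A'}(x)$, we obtain
$$\gamma^2(\alpha g)^2-(s+h)\,\alpha g+\tfrac12=\tilde O(\delta).$$
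Now $\alpha g\le2/s$, and on $[0,2/s]$ this quadratic has derivative at most $-s/2$. As $\hat\gamma^2=\gamma^2+\tilde O(\delta)$, we get $\alpha g=\beta(h)+\tilde O(\delta)$. The first part of (5) follows from (6). A union bound on a grid of mesh $\delta$ extends (5) to all $x$.

It remains to bound $\tau A'$. Write $V=Q^{-1/2}X$ with $X$ standard Gaussian. We have $A\preceq Q$, and at least $0.9m$ eigenvalues of $Q$ are below $2s$. Gaussian singular value bounds give $V^*AV\preceq CmI$ and $V^*V\succeq(cm/s)I$, so $\|A'\|\le Cs$. At $x=\log^5d$,
$$h=\frac{\tau(A'(x+A')^{-1})}{g_{A'}(x)}\ge\frac{x\,\tau A'}{x+Cs}.$$
On the other hand, $h\le\tau A+\tilde O(\delta)$ by (2) and (5). Since $s\le\log^3d$, the claim follows. ∎

The last ingredient recovers the eigenvalues from the transform on $[z,\infty)$.

**Lemma 3.** *Let $1\le z\le\log^2d$, and let $a,a'\in\mathbb R_+^d$ be sorted with mean one. Suppose $\max_i|a_i-a_i'|\le\log^3d$ and $|g_a-g_{a'}|\le2d^{-1/20}$ on $[z,\infty)$. Then $\frac1d\sum_i|a_i-a_i'|\le C\sqrt z/\log d$.*

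*Proof.* Truncating both vectors at $\Lambda=\log^5d$ affects at most $2d/\Lambda$ indices, so it changes the distance by at most $2/\log^2d$.

Let $w$ be the symmetric random variable with $z\sinh^2w=a_i$, for $i$ uniform, and define $w'$ likewise. By Kantorovich duality, it suffices to bound $\mathbb EF(w)-\mathbb EF(w')$ for $F(y)=f(\min(z\sinh^2y,\Lambda))$, with $f$ 1-Lipschitz.

The identity $\tanh(r+w)+\tanh(r-w)=\sinh(2r)/(\cosh^2r+\sinh^2w)$ gives
$$2\,\mathbb E\tanh(r-w)=z\sinh(2r)\,g_a(z\cosh^2r).$$
Let $\Delta(r)=\mathbb E\tanh(r-w)-\mathbb E\tanh(r-w')$. The hypothesis gives $|\Delta(r)|\le zd^{-1/20}e^{2|r|}$. Since $\mathbb Ee^{2w}=1+2/z$, we also have $|\Delta(r)|\le6e^{-2|r|}$. Thus $\|\Delta\|_{L^1}=\tilde O(d^{-1/40})$.

The Fourier transform of $\tanh'$ is $\pi t/\sinh(\pi t/2)$. Therefore, for $|t|\le T:=(\log d)/200$,
$$|\mathbb Ee^{itw}-\mathbb Ee^{itw'}|\le e^{\pi|t|/2}\|\Delta\|_{L^1}\le d^{-1/100}.$$
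Let $U$ be independent of $w,w'$, with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Since $\|F-f(\Lambda)\|_{L^1}=\tilde O(1)$, Fourier inversion gives
$$\mathbb EF(w+U/T)-\mathbb EF(w'+U/T)=\tilde O(d^{-1/100}).$$

Finally, $|F(w+y)-F(w)|$ is always at most $\Lambda$, and for $|y|\le1$ it is at most $Cz(|y\sinh2w|+y^2\cosh2w)$. We have $\mathbb E\,z|\sinh2w|\le2\sqrt z+2$ and $\mathbb E\,z\cosh2w=z+2$. Removing $U/T$ thus costs at most
$$C\big(\sqrt z/T+z/T^2+\Lambda\,\mathbb P(|U|>T)\big)\le C\sqrt z/\log d.\qquad∎$$

*Proof of Theorem 1.* Since $\tau A_0=1$, induction shows that, with probability $1-o(1)$, every round has $\tau A_\ell\le2$ and satisfies Lemmas 1 and 2. We work on this event.

*The recorded pairs are accurate.* Lemma 1 with $\alpha=1$ gives $g_{A_\ell}(x_\ell)=\mu_\ell+\tilde O(\delta)$. This settles $\ell=0$. For $u\in[s_\ell,5s_\ell]$, it also gives $|\hat h|\le3$, by (2).

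For $|h|\le3$, the quadratic formula shows that $s_j\beta_j(h)\in[0.45,0.55]$, with derivative in $h$ at most $0.6/s_j$ in absolute value. Moreover $s_\ell\mu_\ell\in[0.19,1.2]$, and
$$s_j\mu_j=s_\ell\mu_\ell+\sum_{i=j}^{\ell-1}s_i\beta_i(\hat h).\tag{7}$$
Hence every $x_j$ lies in $[1,6s_0]$, and Lemma 2 applies to it. An error $e$ in $g_{A_{j+1}}(x_{j+1})\approx\mu_{j+1}$ produces an error $\tilde O(e+\delta)$ in $g_{A_j}(x_j)\approx\mu_j$. The final error is at most $\delta(\log d)^{CL}\le d^{-1/20}$. The spectrum of $d\rho$ is therefore admissible in Step 3.

*The recorded points cover $[z,\infty)$.* For each $\ell$, $x_0$ is continuous in $u$, and for $\ell=0$ it tends to infinity with $u$.

Compare round $\ell$ at $u=s_\ell$ with round $\ell+1$ at $u=5s_{\ell+1}$. The first has $s_\ell\mu_\ell\ge0.97$, and the second has $s_{\ell+1}\mu_{\ell+1}\le0.21$. Changing $\hat h$ moves the sum in (7) by at most $3.6\sum_i1/s_i\le0.08$. The first value of $s_0\mu_0$ thus exceeds the second by at least $0.97-0.21-0.55-0.08>0.1$.

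Both values are at most $L+2$, and $0.1s_0/(L+2)^2\ge6$ for $L\ge5$. So the first $x_0$ is at most the second, and consecutive rounds leave no gap. At $\ell=L$ and $u=s_L$, (7) gives $x_0\le s_0/(0.45L)+3\le z$.

*Conclusion.* By Lemma 3, the error is at most $C\sqrt z/\log d$. Take the largest $L$ with $z=300\cdot2^L/L\le c(\varepsilon\log d)^2$. Then the error is at most $\varepsilon$, $z\asymp(\varepsilon\log d)^2$, and $L\asymp\log(\varepsilon\log d)$. The number of copies is $(L+1)n_0\le Cd^3/(Lz^2)$. ∎

### B. A matching lower bound

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for $1/d\le\varepsilon\le\varepsilon_0$,*
$$n^*(d,\varepsilon)\ge\frac{c\,d^3}{\big((\varepsilon\log d)^2+(\varepsilon\log d)^4\big)\log\log d}.$$
*The bound holds even for estimating $\frac12\|\rho-I/d\|_1$ within $\varepsilon$.*

The factor $\log\log d$ comes from the following inequality. For deterministic coefficients, Bandeira, Boedihardjo and van Handel [17] bound the expected norm by $C\sigma$ as soon as $v\le\sigma/(\log d)^C$. Here the coefficients may depend on the past.

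**Lemma 4.** *Let $\zeta_1,\dots,\zeta_T$ be independent standard normal variables, and let $D_t$ be a Hermitian $d\times d$ function of $\zeta_1,\dots,\zeta_{t-1}$. Suppose that, for every $\zeta$ and every Hermitian $H$,*
$$\sum_tD_t^2\preceq\sigma^2I,\qquad \sum_t\langle D_t,H\rangle^2\le v^2\|H\|_F^2.\tag{8}$$
*Then $M=\sum_t\zeta_tD_t$ satisfies, for $k\ge1$,*
$$(\mathbb E\|M\|^k)^{1/k}\le C\sigma\sqrt{\log\big(2+dv^2\log^2d/\sigma^2\big)}+Cv\sqrt k.$$

*Proof.* Replacing $D_t$ by $D_t\oplus(-D_t)$, we may assume $\|M\|=\lambda_{\max}(M)$. Realize the $\zeta_t$ as increments of a Brownian motion $b$, so that $M=\int_0^TD_t\,db_t$. We first bound $\mathbb E\|M\|$, for any adapted integrand satisfying the integral form of (8).

Let $e$ be a top unit eigenvector of $M$. Consider the martingale $P_t=I/d+\mathbb E[ee^*\mid\mathcal F_t]$, and write $dP_t=H_t\,db_t$. Then
$$\mathbb E\|M\|=\mathbb E\int\langle D_t,H_t\rangle\,dt.\tag{9}$$
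At time $t$, take matrix entries in an eigenbasis of $P_t$. Its eigenvalues $x_i$ lie in $[1/d,2]$ and sum to $2$. For smooth convex $f$, Itô's formula gives
$$\frac12\,\mathbb E\int\sum_{i,j}\frac{f'(x_i)-f'(x_j)}{x_i-x_j}|H_{ij}|^2dt=\mathbb E\operatorname{tr}f(P_T)-\operatorname{tr}f(P_0)\le f'(2)-f'(1/d).$$
The inequality holds because $\operatorname{tr}f(P_t)-df(1/d)$ always lies between $f'(1/d)$ and $f'(2)$.

Fix $q>0$, and call $(i,j)$ *low* if $\min(x_i,x_j)\le q$. For $f'(x)=\log x$, the divided difference is at least $2/(x_i+x_j)$. For $f'(x)=\log\frac{x}{x+q}$, it is at least $1/(2(x_i+x_j))$ on low pairs, by $\log r\ge1-1/r$. Hence
$$\mathbb E\int\sum_{i,j}\frac{|H_{ij}|^2}{x_i+x_j}dt\le\log2d,\qquad \mathbb E\int\sum_{\rm low}\frac{|H_{ij}|^2}{x_i+x_j}dt\le4\log(1+qd).\tag{10}$$
Since $P$ is a martingale,
$$\mathbb E\int\sum_{i,j}(x_i+x_j)|D_{ij}|^2dt=2\,\mathbb E\operatorname{tr}\Big(P_T\int D_t^2dt\Big)\le4\sigma^2.$$
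By Cauchy–Schwarz, the low pairs contribute at most $4\sigma\sqrt{\log(1+qd)}$ to (9).

The other pairs satisfy $x_i+x_j\le2x_ix_j/q$, so we must bound $\mathbb E\int\operatorname{tr}(P_tD_tP_tD_t)dt$. By (8), $\int|y^*D_ty'|^2dt\le v^2$ for all unit vectors $y,y'$. Diagonalizing $X$ then shows that, on every path and for all Hermitian $X$,
$$\int|\operatorname{tr}(XD_tXD_t)|\,dt\le v^2\|X\|_1^2.$$
By Itô's isometry,
$$\mathbb E\operatorname{tr}(P_tD_tP_tD_t)=\mathbb E\operatorname{tr}(P_TD_tP_TD_t)-\mathbb E\int_t^T\operatorname{tr}(H_rD_tH_rD_t)\,dr.$$
Cauchy–Schwarz against a unitary matrix gives $\|H\|_1^2\le4\sum|H_{ij}|^2/(x_i+x_j)$. Integrating in $t$ and using (10),
$$\mathbb E\int\operatorname{tr}(P_tD_tP_tD_t)\,dt\le4v^2+v^2\,\mathbb E\int\|H_r\|_1^2dr\le4v^2(1+\log2d).$$
These pairs thus contribute at most $Cv\log d/\sqrt q$ to (9). The choice $q=v^2\log^2d/\sigma^2$ bounds $\mathbb E\|M\|$ by the first term of the lemma, which we call $m_*$.

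For higher moments we use the Boué–Dupuis formula [18]: for bounded measurable $F$,
$$\log\mathbb Ee^{F(b)}=\sup_u\mathbb E\Big[F\Big(b+\int_0^\cdot u\Big)-\tfrac12\|u\|_{L^2}^2\Big],$$
where $u$ ranges over progressively measurable square-integrable drifts. After this shift, $M$ is a stochastic integral still obeying (8), plus a term of Frobenius norm at most $v\|u\|_{L^2}$. Apply the formula to truncations of $\lambda\|M\|$. This gives $\log\mathbb Ee^{\lambda\|M\|}\le\lambda m_*+\lambda^2v^2/2$ for all $\lambda>0$, and the lemma follows. ∎

The next lemma lets us simulate measurements from Gaussian observations at constant cost. Write $\mathsf H_tf(y)=\mathbb Ef(y+\sqrt t\,Z)$, with $Z$ standard normal.

**Lemma 5.** *There are an absolute $b\ge1$, finitely many $t_j\ge(\log d)^{-C}$, and functions $\phi_j:\mathbb R\to[0,w_j]$ such that $\sum_jw_j/t_j\le C$ and*
$$\Big|\sum_j\mathsf H_{t_j}\phi_j(y)-y\Big|\le d^{-10}\qquad\text{for }4b\le y\le\log^4d.$$

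*Proof.* For $j\ge0$, put $t_j=3^j$, $r_j(y)=(y-2^jb)_+$ and $\chi_j=r_j-\mathsf H_{2\cdot3^j}r_{j+1}$. The function $\chi_j$ is smallest at $2^jb$, so
$$-e_j\le\chi_j\le2^jb,\qquad e_j=\mathbb E\big(\sqrt{2\cdot3^j}\,Z-2^jb\big)_+.$$
Next put $q_0(y)=(b-y)_+$ and $a_0=b$. For $j\ge1$, let $t_{-j}=2^{-j}$, $a_j=a_{j-1}+b/j^2<3b$, and
$$q_j=1_{(-\infty,a_j]}\,\mathsf H_{2^{-j}}q_{j-1},\qquad \chi_{-j}=q_j-\mathsf H_{2^{-j}}q_{j-1}.$$
We have $0\le q_j\le\mathsf H_{1-2^{-j}}q_0\le q_0+1$. Hence
$$-e_{-j}\le\chi_{-j}\le0,\qquad e_{-j}=\mathbb E\big[(1+|Z|)1\{|Z|\ge b2^{j/2}/j^2\}\big].$$
Fix $b$ so large that $\sum_{j\ge0}e_j+\sum_{j\ge1}2^je_{-j}\le1$. Both families telescope:
$$\sum_{j=-J}^{J-1}\mathsf H_{t_j}\chi_j(y)=y-b+\mathsf H_{2^{-J}}q_J(y)-\mathsf H_{3^J}r_J(y).$$
For $J=\lceil10\log\log d\rceil$, the last two terms are Gaussian tails, together below $d^{-10}$ on the stated range. Take $\phi_j=\chi_j+e_j$, and add the nonnegative constant $b-\sum_{j=-J}^{J-1}e_j$ to $\phi_0$. We may then take $w_j\le C2^j$ for $j\ge0$ and $w_{-j}=e_{-j}$ for $j\ge1$, which gives $\sum w_j/t_j\le C$. ∎

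*Proof of Theorem 2.* For a large constant $C_1$ and then a small constant $c_1$, set
$$K=\lceil\log d\rceil,\quad \eta=C_1\varepsilon,\quad \lambda=\eta K,\quad \kappa=\lambda+3\lambda^2,\quad n=\Big\lfloor\frac{c_1d^3}{\kappa^2\log\log d}\Big\rfloor.$$
Then $d^2\le n\le d^5$. We construct two priors with separated values of $\|\rho-I/d\|_1$ that no $n$-copy protocol distinguishes.

*Step 1: a path with nearly constant power sums.* Let $f$ be the density proportional to $(\sin y/y)^4$. Its Fourier transform is nonnegative and supported in $[-4,4]$. For $|a|\le\frac12$, let $V_a$ have density $f(y)(1+a\cos7y)$. It is symmetric with bounded variance.

The Fourier transform of $f(y)\cos7y$ is nonnegative and vanishes on $[-3,3]$. The formula $|y|=\frac1\pi\int(1-\cos\xi y)\xi^{-2}d\xi$ therefore gives $\mathbb E|V_a|=\mathbb E|V_0|-c_2a$, with $c_2>0$.

Let $\varphi\in\mathbb R/\pi\mathbb Z$ be uniform with probability $K^{-3}$, and equal to $V_a/K$ otherwise. Define
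$$\theta(\varphi)=\lambda\sin\varphi\cos\varphi+3\lambda^2\sin^2\varphi.$$
Then $\theta\ge-1/12$ and $|\theta|\le\kappa$. Taylor expansion gives
$$\mathbb E|\theta|=\eta\big(\mathbb E|V_a|+O(\eta+1/K)\big),\qquad \mathbb E\theta=\eta\,O(\eta+1/K).\tag{11}$$
For $k\le K$, the function $y\mapsto\theta(y/K)^k$ has frequencies in $[-2,2]$. Hence $\mathbb E\theta^k$ does not depend on $a$.

Let $Q_a$ be the quantile function of $\varphi$ on $[0,\pi]$. For a small constant $p$, put $R=\lfloor pd\rfloor$ and $\theta_i=\theta(Q_a(i/R))$ for $1\le i\le R$.

The density of $\varphi$ is affine in $a$, at least $K^{-3}/\pi$, and a trigonometric polynomial of degree $O(K)$ with bounded coefficients. Thus, for $k\le K$, the function $u\mapsto\partial_a(\theta(Q_a(u))/\kappa)^k$ is smooth and 1-periodic with mean zero, and it and its first four derivatives are $\tilde O(1)$. Summing its Fourier series at the points $i/R$ leaves only the frequencies divisible by $R$. With a dot denoting $\partial_a$, we obtain
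$$|\dot\theta_i|=\tilde O(\kappa),\qquad \Big|\sum_i\dot\theta_i\theta_i^{k-1}\Big|=\kappa^k\,\tilde O(d^{-3})\quad(1\le k\le K).\tag{12}$$

*Step 2: the priors.* Let $x_1,\dots,x_R$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Let $\Gamma$ be an independent standard Gaussian element of the Hermitian matrices. Set
$$W=\frac1d\sum_i\theta_ix_ix_i^*,\qquad v=\frac{\sqrt d\log d}{\varepsilon},\qquad A=I+W+\Gamma/v,\qquad \rho=\frac A{\operatorname{tr}A}.$$
With probability $1-o(1)$, we have $\|\Gamma/v\|\le3\varepsilon/\log d$, and the singular values of $[x_1,\dots,x_R]/\sqrt d$ lie in $1\pm2\sqrt p$. By Ostrowski's theorem, the eigenvalues of $W$ are then $d-R$ zeros and the numbers $\theta_i(1+O(\sqrt p))$. In particular $\frac12I\preceq A\preceq C(\log d)^2I$, so $\rho$ is a state on this event.

The averages of $\theta_i$ and $|\theta_i|$ differ from (11) by $O(\kappa/R)=o(\eta)$. Consequently
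$$\|\rho-I/d\|_1=p\eta\big(\mathbb E|V_a|+O(\sqrt p+\eta)+o(1)\big).$$
Choose $p$ small, then $C_1$ large, then $\varepsilon_0$ small. The values at $a=\frac12$ and $a=-\frac12$ then lie in intervals more than $4\varepsilon$ apart.

*Step 3: reduction to Gaussian queries.* A *Gaussian query* chooses a Hermitian $B_t$ and observes $y_t=\langle B_t,A\rangle+Z_t$, with fresh standard normal $Z_t$. Let $w=\sum_jw_j$. To simulate a measurement $\pi$, repeat the following trial until acceptance:

- draw $\psi\sim\pi$, and draw $j$ with probability $w_j/w$;
- query $B_t=8b\,\psi\psi^*/\sqrt{t_j}$;
- accept $\psi$ with probability $\phi_j(\sqrt{t_j}\,y_t)/w_j$.

On the event of Step 2, Lemma 5 shows that a given $\psi$ is accepted with probability $(8b\,\psi^*A\psi+O(d^{-10}))/w$. The accepted vector thus has the law of the measurement outcome, up to total variation $O(d^{-10})$. With probability $1-o(1)$, $T=\lceil nw\rceil$ trials produce $n$ acceptances.

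Each $B_t^2$ has norm $\tilde O(1)$ and conditional mean at most $CI/(wd)$. The matrix Freedman inequality [19] states that a Hermitian martingale with increments bounded by $r$ and predictable variation bounded by $\nu$ has largest eigenvalue above $x$ with probability at most $d\exp(-x^2/(2\nu+2rx/3))$. Since $n\ge d^2$, it gives, with probability $1-o(1)$,
$$\sum_tB_t^2\preceq\sigma^2I,\qquad \sigma^2=Cn/d.\tag{13}$$
Enforce (13) by making only zero queries once it would fail. It now suffices to show that any $T$ adaptive Gaussian queries obeying (13) have transcript laws at $a=\pm\frac12$ within total variation $o(1)$. We fix the internal randomness, so that $B_t$ is a function of $y_1,\dots,y_{t-1}$.

*Step 4: derivatives of the likelihood.* Let $\ell(y;W)$ be the density of the transcript given $W$, with $\Gamma$ integrated out. For fixed $y$, let $\mathcal B$ be the map $H\mapsto(\langle B_t,H\rangle)_t$. Take the Cholesky factorization $I+v^{-2}\mathcal B\mathcal B^*=\mathcal L\mathcal L^{\sf T}$. Then
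$$\ell(y;W)=\frac{e^{-|\zeta|^2/2}}{(2\pi)^{T/2}\det\mathcal L},\qquad \zeta=\mathcal L^{-1}\big(y-\mathcal B(I+W)\big).$$
Row $t$ of $\mathcal L$ depends only on $y_1,\dots,y_{t-1}$. So $y\mapsto\zeta$ is a triangular bijection with Jacobian $1/\det\mathcal L$, and $\zeta$ is standard Gaussian given $W$. The Hermitian matrix $D_t$ representing row $t$ of $\mathcal L^{-1}\mathcal B$ is a function of $\zeta_1,\dots,\zeta_{t-1}$.

The form $\sum_t\langle D_t,H\rangle^2$ has operator $\mathcal B^*(I+v^{-2}\mathcal B\mathcal B^*)^{-1}\mathcal B$, which is dominated by both $v^2I$ and $\mathcal B^*\mathcal B$. The second domination implies $\sum D_t^2\preceq\sum B_t^2$, because $D\mapsto\|De\|^2$ is a sum of squares of real linear forms. Thus (8) holds.

Let $\nabla$ be the matrix of differential operators for which $\operatorname{tr}(H\nabla)$ is the derivative in $W$ along $H$, and let $\nabla^k$ be its matrix power. Put $M=\sum\zeta_tD_t$ and $M'=\sum\zeta_t'D_t$, with $\zeta'$ an independent standard Gaussian vector. Then
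$$\ell(y;W+H)=\ell(y;W)\,\mathbb E_{\zeta'}e^{\langle M+iM',H\rangle},\qquad\text{so}\qquad \nabla^k\ell=\ell\;\mathbb E_{\zeta'}(M+iM')^k.$$
Apply Lemma 4 to $M$, and to $M'$ conditionally on $\zeta$. For large $d$ we have $dv^2\log^2d/\sigma^2\le\log^9d$ and $v\sqrt{K+1}\le\sigma$. Hence, for $c_1$ small, every $W$, and every $k\le K+1$,
$$\int\|\nabla^k\ell\|\,dy\le\big(C\sigma\sqrt{\log\log d}\big)^k\le\big(e^{-3}d/\kappa\big)^k.\tag{14}$$

*Step 5: interpolation.* The transcript density is $\mathbb E\ell(y;W)$, the expectation being over the $x_i$. For fixed $y$, all derivatives of $\ell$ in $W$ are bounded, so
$$\partial_a\mathbb E\ell=\frac1d\sum_i\dot\theta_i\,\mathbb E[x_i^*(\nabla\ell)x_i].$$
Gaussian integration by parts in $x_i$ gives
$$\mathbb E[x_i^*(\nabla^k\ell)x_i]=\mathbb E\operatorname{tr}\nabla^k\ell+\frac{\theta_i}d\,\mathbb E[x_i^*(\nabla^{k+1}\ell)x_i].$$
Applying this $K$ times,
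$$\partial_a\mathbb E\ell=\sum_{k=1}^K\frac{\sum_i\dot\theta_i\theta_i^{k-1}}{d^k}\,\mathbb E\operatorname{tr}\nabla^k\ell+\sum_i\frac{\dot\theta_i\theta_i^K}{d^{K+1}}\,\mathbb E[x_i^*(\nabla^{K+1}\ell)x_i].$$
By (12), (14) and $\mathbb E\|x_i\|^2=d$,
$$\int|\partial_a\mathbb E\ell|\,dy=\tilde O(d^{-2})+\tilde O(d^2e^{-3K})=o(1).$$
Integrating over $a$ shows that the two transcript laws are within total variation $o(1)$. By Steps 2 and 3, an estimator of $\frac12\|\rho-I/d\|_1$ with error $\varepsilon$ would distinguish them with advantage $\frac13-o(1)$, a contradiction. A spectrum estimator provides such an estimator by the triangle inequality. ∎

Together, the two theorems determine the copy complexity.

**Corollary 1 (Optimal copy complexity).** *Fix $0<\alpha<1$. For $d$ large enough and $(\log d)^{-\alpha}\le\varepsilon\le\varepsilon_0$,*
$$n^*(d,\varepsilon)\asymp\frac{d^3}{\varepsilon^4\log^4d\,\log\log d},$$
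*with constants depending only on $\alpha$.*

**Remark 1.** Theorem 1 improves on (1) by an unbounded factor whenever $\varepsilon\log d\to\infty$. At small constant accuracy, comparison with [5], [6] shows that the lack of quantum memory costs a factor of order $d/\log\log d$ for spectrum estimation. For tomography, this factor is $d$.

## IV. Application to Distance Estimation

The trace distance $\frac12\|\rho-I/d\|_1$ to the maximally mixed state is a 1-Lipschitz function of the sorted spectrum in total variation. Theorem 1 therefore applies to it, and Theorem 2 was proved for it directly. Its adaptive single-copy complexity is thus also given by Corollary 1.

Taking one state to be $I/d$, the lower bound extends to the trace distance between two unknown states. With joint measurements, that problem needs only $\Theta(d^2/\log^4d)$ copies at small constant accuracy [20]. With single-copy measurements it needs $\Omega(d^3/(\log^4d\,\log\log d))$.

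## V. Concluding Remarks

The double logarithm enters the two proofs differently. In Algorithm 1, the shift $s_\ell$ starts at a power of $\log d$, halves in every round, and must stay above the mean eigenvalue. This allows about $\log\log d$ rounds. In the lower bound, a small Gaussian perturbation of the state caps the information available in any one direction, and Lemma 4 limits the benefit of adaptivity to a logarithm of that cap.

Two questions remain. For $1/d\le\varepsilon\le(\log d)^{-1+o(1)}$, Theorem 2 matches the upper bounds only within a factor $\log\log d$. We also have not extended Theorem 1 to distances between two unknown states.
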